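\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{When Do Complex Queries Help?\\ \large Finite-Sample Minimax Rates for Strongly Convex\\ Imaginary Zeroth-Order Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaginary zeroth-order optimization minimizes a strongly convex analytic function from $K$ noisy complex evaluations at the rate $K^{-2/3}$. We determine how far this rate can be improved. Let the objective have a Lipschitz gradient and Hessian on $\R^n$, and let its Hessian bound grow by at most a factor $e^N$ on a complex tube. For Gaussian noise, a condition number of at least two, fixed remaining parameters and $K\gtrsim n^2$, the minimax error is of the order
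\[
\min\big\{(n^2/K)^{2/3},\ n^2/K+n^4N^2/K^3\big\},
\]
uniformly in $n$, $N$ and $K$. In particular, without a bound on $N$ the rate $K^{-2/3}$ is optimal, even for entire functions and arbitrary complex queries. Algorithms that read only imaginary parts then have no uniform rate at all. The main lower bound combines Pad\'e approximation with random matrices.
\end{abstract}

{\footnotesize\noindent\textbf{\textit{Keywords}}: zeroth-order optimization, complex-step derivative, minimax lower bounds, Pad\'e approximation.\\
\textbf{\textit{AMS Subject Classification (2020)}}: 90C56, 65D25, 62C20, 41A21, 60B20.}

\section{Introduction}
``\textit{\dots\ pene inter Ens et non-Ens Amphibio, quod radicem imaginariam appellamus.}''\\ G.~W.~Leibniz, 1702.

\medskip
Numerical analysts have long differentiated real functions by evaluating them off the real axis~\cite{LM67,ST98}. Jongeneel, Yue and Kuhn~\cite{JYK21} built an optimization method on this idea, and Jongeneel~\cite{Jon21} extended it to noisy evaluations. For a strongly convex analytic $f$ with a Lipschitz gradient and Hessian, the error after $K$ evaluations is $O(K^{-2/3})$, with a constant that depends on $f$~\cite[Theorem~4.3]{Jon21}. The accompanying lower bound is of the order $K^{-1}$~\cite[Theorem~4.5]{Jon21}. Real evaluations already give the exponent $2/3$, without analyticity. We ask what complex evaluations add, and how large the budget must be before they add it.

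Our problem is
\[
\operatorname*{minimize}_{x\in\R^n}\quad f(x),
\]
with minimizer $x^\star$. Fix positive numbers $\tau,L_1,L_2,R,\sigma,\delta$ with $\kappa=L_1/\tau\ge2$, and let $N\in[1,\infty]$. Three assumptions describe the setting.

\begin{assumption}[Tube]\label{ass:tube}
We have $\Omega=\R^n+i\mathsf Y$, where $\mathsf Y\subseteq\delta\B^n$ is open, convex and symmetric, and contains $\frac\delta2u_1,\dots,\frac\delta2u_n$ for some orthonormal basis $u_1,\dots,u_n$.
\end{assumption}

The open ball of radius $\delta$ qualifies. So does the box $(-\bar\delta,\bar\delta)^n$ of~\cite{Jon21}, with $\delta=\bar\delta\sqrt n$, since the discrete cosine basis has entries of modulus at most $\sqrt{2/n}$.

\begin{assumption}[Objective]\label{ass:f}
The function $f$ is holomorphic on $\Omega$ and real on $\R^n$. For $x,y\in\R^n$ and $z\in\Omega$,
\[
\tau I\preceq\nabla^2f(x)\preceq L_1I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|,\qquad \|\nabla^2f(z)\|\le e^NL_1 .
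\]
Moreover $\|x^\star\|\le R$. We denote the class of these functions by $\mathcal F_N$.
\end{assumption}

We call $N$ the \textit{\textbf{growth exponent}}. The hypotheses of~\cite[Theorem~4.3]{Jon21} correspond to $N=\infty$.

\begin{assumption}[Oracle]\label{ass:oracle}
A call specifies $z\in\Omega$ and returns either $\Re f(z)+\xi$ or $\Im f(z)+\xi$, as the caller chooses. The noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent of everything before it.
\end{assumption}

Reading both parts costs two calls. Our upper bounds use only independence and the first two moments of the noise. The \textit{\textbf{minimax error}} is
\[
\mathcal E(K,N)=\inf\ \sup_{f\in\mathcal F_N}\E[f(\widehat x)-f(x^\star)],
\]
where the infimum is over all adaptive randomized algorithms that know the parameters, make $K$ calls and return $\widehat x\in\R^n$. We write $\mathcal E^{\Im}(K,N)$ if only imaginary parts may be read, as in~\cite[Algorithm~1]{Jon21}. The results are stated in terms of
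\begin{equation}\label{equ:eta}
\eta_{\mathsf r}(K)=\Big(\frac{L_2n^2\sigma^2}{K}\Big)^{1/3},\qquad
\eta_{\mathsf c}(K)=\frac{n\sigma}{\delta\sqrt K}\Big(1+\frac{nN}{K}\Big),\qquad
\eta=\min\{\eta_{\mathsf r},\eta_{\mathsf c}\}.
\end{equation}

\subsection{Related work}
For real queries and strongly convex functions of H\"older smoothness $\beta$, the optimal rate $K^{-(\beta-1)/\beta}$ is due to Polyak and Tsybakov~\cite{PT90}. Fabian~\cite{Fab69} came within a factor $\log^3K$ of $1/K$ for a class of infinitely smooth functions. Shamir~\cite{Sha13} found the rate $n^2/K$ for quadratics. The role of the dimension is studied in~\cite{APT20,ACPT23} and, for Hessians that are Lipschitz in the Frobenius norm, in~\cite{Yu24}. Recently, Zhang et al.~\cite{Zha26} showed that the query complexity is quadratic in $n$ when smoothness is measured in operator norm; see also~\cite{Log26}. For $\beta=3$ this corresponds to the rate $\eta_{\mathsf r}^2/\tau$.

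These lower bounds do not cover complex queries. They hide the minimizer behind a perturbation that is small wherever one can query. An analytic perturbation that varies on a short real scale is large somewhere in the tube, and a complex query can see it there.

For complex queries, the noiseless theory is in~\cite{JYK21} and an asymptotic analysis with noise is in~\cite{WS21}. The only lower bound we know for the noisy complex oracle is~\cite[Theorem~4.5]{Jon21}. It uses quadratics and queries of the form $\Im f(x+i\delta u)$. Differentiation by contour integration goes back to~\cite{LM67}, and the choice of the radius is studied in~\cite{Bor11}.

\paragraph*{Contribution}
For $K$ above a threshold that does not depend on $N$, we prove
\begin{equation}\label{equ:main}
c\,\frac{\eta(K)^2}{\tau}\ \le\ \mathcal E(K,N)\ \le\ C\kappa^4\,\frac{\eta(K)^2}{\tau},
\end{equation}
with absolute constants $c$ and $C$. If $\tau,L_1,L_2,R,\sigma,\delta$ are held fixed, the threshold is $O(n^2)$ and there are three regimes:
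\begin{equation}\label{equ:regimes}
\mathcal E(K,N)\asymp
\begin{cases}
(n^2/K)^{2/3}&\text{if }K\le n^{8/7}N^{6/7},\\
n^4N^2/K^3&\text{if }n^{8/7}N^{6/7}\le K\le nN,\\
n^2/K&\text{if }K\ge nN.
\end{cases}
\end{equation}
In the first regime, real queries are already optimal. For $N=\infty$ it is the only regime, so no guarantee in terms of $\tau,L_1,L_2,R,\sigma,\delta$ and $n$ alone can improve the exponent of~\cite{Jon21}. For fixed $n$ and large $K$ we also prove
\begin{equation}\label{equ:im}
\mathcal E^{\Im}(K,N)\asymp\min\{1,\ 1/K+N^2/K^3\}.
\end{equation}
The upper bounds use classical estimators. The new part is the lower bounds, which hold for all adaptive algorithms in the respective model.

\paragraph*{Structure}
Section~\ref{sec:growth} builds test functions of controlled growth. Section~\ref{sec:grad} treats gradient estimation and contains the key inequality. Section~\ref{sec:opt} proves~\eqref{equ:main} and Section~\ref{sec:im} proves~\eqref{equ:im}. Section~\ref{sec:disc} is a discussion, and the appendix contains the probabilistic tools.

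\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\B^n$ for the closed real unit ball. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\log^+=\max\{\log,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. A $d\times d$ \textit{\textbf{Ginibre matrix}} has independent, circularly symmetric complex Gaussian entries of variance $1/d$. A \textit{\textbf{word}} $\alpha$ is a finite sequence in $\{1,\dots,n\}$, possibly empty, of length $|\alpha|$. For $w\in\C^n$, $w^\alpha$ is the product of the coordinates listed in $\alpha$.

\section{Growth in the imaginary direction}\label{sec:growth}
The real constants $\tau,L_1,L_2$ say nothing about the size of $f$ off the real axis.

\begin{example}[A ripple]
Let $n=1$ and $f(x)=\frac{3\tau}4x^2+L_2\omega^{-3}\sin(\omega x)$. For large $\omega$ we have $f\in\mathcal F_{\omega\delta}$, and the ripple is negligible on $\R$. Yet the complex step with increment $y$ returns
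\[
\frac{\Im f(x+iy)}{y}=\frac{3\tau}2x+L_2\frac{\sinh(\omega y)}{\omega^3y}\cos(\omega x).
\]
Once $\omega y$ is large, the ripple masks the gradient.
\end{example}

A single ripple is easy to learn and subtract. Our hard instances contain too many to be cancelled with $K$ calls. To build them in $n$ dimensions, we use the entire map
\[
F(z)=z\sum_{j\ge0}\frac{(-z^{\mathsf T}z)^j}{(2j+1)!},\qquad z\in\C^n .
\]
For real $x$ we have $F(x)=x\sin(\|x\|)/\|x\|\in\B^n$. Also $F(z)=z+O(\|z\|^3)$ near zero.

\begin{lemma}[Test functions]\label{lem:F}
We have $\|F(z)\|\le e^{\|\Im z\|}$. If $p$ is a real homogeneous polynomial of degree $m$ with $|p|\le b$ on $\B^n$, then $g=p\circ F$ satisfies
\[
\|\nabla^jg(x)\|\le m^jb\quad(x\in\R^n,\ j=1,2,3),\qquad \|\nabla^2g(z)\|\le m^2b\,e^{m\|\Im z\|}\quad(z\in\C^n).
\]
\end{lemma}
\begin{proof}
We use two classical facts~\cite[Chapters~6 and~11]{Boa54}. If an entire function $\varphi$ of one variable has exponential type at most $m$ and $|\varphi|\le b$ on $\R$, then $|\varphi'|\le mb$ on $\R$, and $|\varphi(\zeta)|\le be^{m|\Im\zeta|}$ on $\C$.

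Since $\|F(z)\|\le\sinh\|z\|$, the function $g$ and, by Cauchy's estimate, each of its derivatives is $O(e^{m\|z\|})$. Their restrictions to lines $\zeta\mapsto x+\zeta u$, with $x$ real and $u$ a real unit vector, have type at most $m$. Applying the first fact $j$ times gives the real bounds. Applying the second to $v^*\nabla^2g(x+\zeta u)v'$ and to $v^*F(x+\zeta u)$, for complex unit vectors $v,v'$, gives the others.
\end{proof}

\section{Imaginary gradient estimation and its limits}\label{sec:grad}
\subsection{Two estimators}
The first estimator takes central differences along a random frame. The use of the Poincar\'e inequality follows~\cite{ACPT23}, and random frames also appear in~\cite{Log26}.

\begin{lemma}[Real estimator]\label{lem:real}
Let $f\in\mathcal F_\infty$, $x\in\R^n$ and $B\ge4n$. At most $B$ real calls give an estimator $g$ with $(\E\|g-\nabla f(x)\|^2)^{1/2}\le2\eta_{\mathsf r}(B)$.
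\end{lemma}
\begin{proof}
For $r>0$ put $\rho(v)=\frac{f(x+rv)-f(x-rv)}{2r}-\langle\nabla f(x),v\rangle$. This function is odd, and $\|\nabla\rho\|\le L_2r^2/2$ on $\B^n$. Let $v$ be uniform on the unit sphere. For $n\ge2$, the Poincar\'e inequality gives $\E\rho(v)^2\le L_2^2r^4/(4(n-1))$. Hence $n\E\rho(v)^2\le L_2^2r^4/2$, which also holds for $n=1$ because $\rho(0)=0$.

Draw a uniformly random orthonormal basis and average $m=\lfloor B/(2n)\rfloor\ge B/(4n)$ noisy central differences along each basis vector. The mean squared error is at most $L_2^2r^4/2+n\sigma^2/(2mr^2)$. Take $r^6=n\sigma^2/(mL_2^2)$.
\end{proof}

The second is the contour rule of~\cite{LM67}. Its radius grows with the number of nodes, which produces the factor $K^{-3}$ in~\eqref{equ:regimes}.

\begin{lemma}[Contour estimator]\label{lem:contour}
Let $f\in\mathcal F_N$ with $N<\infty$, $x\in\R^n$ and $B\ge4n$. At most $B$ calls for imaginary parts give an estimator $g$ with
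\[
(\E\|g-\nabla f(x)\|^2)^{1/2}\le32\eta_{\mathsf c}(B)+11\sqrt n\,L_1\delta\,e^{-B/(6n)} .
\]
\end{lemma}
\begin{proof}
Let $m=\lfloor B/n\rfloor\ge4$ and $r=\frac\delta8\frac m{m+N}$. For $u_j$ as in Assumption~\ref{ass:tube}, write $\varphi(\zeta)=f(x+\zeta u_j)=\sum_la_l\zeta^l$, with $a_l\in\R$. The three-lines theorem gives $|\varphi''(\zeta)|\le L_1e^{2N|\Im\zeta|/\delta}$ for $|\Im\zeta|\le\delta/2$. Thus $|\varphi''|\le L_1e^m$ on $|\zeta|\le4r$, and $|a_l|\le L_1e^m(4r)^{2-l}$ for $l\ge2$.

With $\vartheta_k=2\pi k/m$, estimate $a_1$ by the noisy version of
\[
\frac2{mr}\sum_{k=1}^m\Im\varphi(re^{i\vartheta_k})\sin\vartheta_k=\sum_{l\equiv1\ (\mathrm{mod}\ m)}a_lr^{l-1}-\sum_{l\equiv-1\ (\mathrm{mod}\ m)}a_lr^{l-1}.
\]
The variance is $2\sigma^2/(mr^2)$. The bias is at most $16L_1re^m\sum_{l\ge m-1}4^{-l}\le11L_1\delta(e/4)^m$. Sum the squared errors over $j$ and use $m\ge B/(2n)$.
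\end{proof}

\subsection{A limit for all differentiation rules}
Consider any rule $\nabla p(0)\approx\sum_{k=1}^Pc_kp(w_k)$, with nodes $w_k\in\C^n$ and weights $c_k\in\C^n$. Its \textit{\textbf{moments}} are the $n\times n$ matrices
\[
M_\alpha=\sum_{k=1}^Pw_k^\alpha\,c_kw_k^{\mathsf T}.
\]
For polynomials of degree at most $D$ without constant term, we measure its bias by
\[
\mathrm{bias}_D=\|M_\emptyset-I\|_F^2+\sum_{1\le|\alpha|<D}4^{-|\alpha|}\|M_\alpha\|_F^2 .
\]
If $P=nD$, then $n$ large circles with $D$ nodes each give zero bias with arbitrarily small weights, and hence arbitrarily small noise. This becomes impossible when $P$ is smaller by a constant factor, wherever the nodes lie.

\begin{proposition}[Bias or noise]\label{prop:key}
If $D\ge21+2P/n$, then no rule satisfies both
\begin{equation}\label{equ:both}
\mathrm{bias}_D\le\frac n{36}\qquad\text{and}\qquad\sum_{k=1}^P\|c_k\|^2\le10^{-9}\,\frac{n^2}P .
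\end{equation}
\end{proposition}

We use the mechanism behind the Nuttall--Pommerenke theorem on Pad\'e approximants~\cite{Nut70,Pom73}: a rational function of low degree that matches a bounded function to high order is close to it at most points. Here the rational function is a generating function of the moments. Small bias forces it to be near the identity, while small weights force it to be near zero.

Forming a generating function requires combining the $n$ coordinates of a node. A scalar projection $a^{\mathsf T}w$ with a random unit vector $a$ loses a factor $\sqrt n$. With a standard Gaussian $a$, moments of order $m$ are inflated by $\sqrt{m!}$. Large random matrices as coefficients avoid both losses.

\begin{proof}
Suppose that~\eqref{equ:both} holds. Deleting the nodes $w_k=0$ preserves all hypotheses and leaves at least one node, since $M_\emptyset\ne0$. So assume that all nodes are nonzero.

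Let $G_1,\dots,G_n$ be independent $d\times d$ Ginibre matrices. Below, $o(1)$ refers to $d\to\infty$ with the rule fixed. Let $\mathsf C\in\C^{n\times P}$ have columns $c_k$, and let $\mathsf W\in\C^{P\times n}$ have rows $w_k^{\mathsf T}$. Put
\[
\mathbf G=\sum_{j=1}^n\diag(w_{1,j},\dots,w_{P,j})\otimes G_j .
\]
This matrix is block diagonal, and its $k$th block is $\|w_k\|$ times a Ginibre matrix. For $t\in\C$ define the $nd\times nd$ matrices
\[
X(t)=(\mathsf C\otimes I)(I-t\mathbf G)^{-1}(\mathsf W\otimes I),\qquad
T(t)=\sum_{|\alpha|<D}t^{|\alpha|}M_\alpha\otimes G_\alpha,\qquad H=X-T,
\]
where $G_\alpha=G_{\alpha_1}\cdots G_{\alpha_{|\alpha|}}$. Then $T$ is the Taylor polynomial of $X$, and
\begin{equation}\label{equ:H}
H(t)=t^D(\mathsf C\otimes I)\mathbf G^D(I-t\mathbf G)^{-1}(\mathsf W\otimes I).
\end{equation}
For an $nd\times nd$ matrix $A$, let
\[
\ell(A)=\frac1d\sum_j\log^+s_j(A),\qquad \nu(A)=\frac1d\,\#\{j:s_j(A)\ge1/3\}.
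\]
We bound each term of the identity $I=(I-T)+X-H$.

\smallskip\noindent\textit{Step 1: the Taylor polynomial.}
By~\eqref{equ:words}, for fixed $|t|\le1/2$,
\begin{equation}\label{equ:T}
\tfrac1d\E\|T(t)-I\|_F^2\le\mathrm{bias}_D+o(1)\le n/36+o(1).
\end{equation}
Since $\log^+s_j(T)\le s_j(T-I)$, the Cauchy--Schwarz inequality gives $\E\ell(T(t))\le n/6+o(1)$.

\smallskip\noindent\textit{Step 2: the rational function.}
Let $\lambda=10^4$ and $t\in\{1/4,1/2\}$. We claim that
\begin{equation}\label{equ:X}
\E\ell(\lambda X(t))\le2n+o(1).
\end{equation}
Let $G_0$ be an independent $nd\times nd$ Ginibre matrix. Write $G_0=n^{-1/2}\sum_{a,b}E_{ab}\otimes G^{ab}$, with matrix units $E_{ab}$ and independent $d\times d$ Ginibre matrices $G^{ab}$. Sylvester's determinant identity gives
\begin{equation}\label{equ:ratio}
\det(I-\lambda G_0X(t))=\frac{\det\big(I-t\mathbf G-\lambda n^{-1/2}\sum_{a,b}\mathsf WE_{ab}\mathsf C\otimes G^{ab}\big)}{\det(I-t\mathbf G)} .
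\end{equation}
Lemma~\ref{lem:logdet} applies to the numerator, with
\[
Q=Q_0+\frac{\lambda^2\|\mathsf C\|_F^2}n\,\mathsf W\mathsf W^*,\qquad Q_0=t^2\diag(\|w_1\|^2,\dots,\|w_P\|^2).
\]
Inequality~\eqref{equ:circ} applies to each block of the denominator. Let $q_k\ge q_k^0$ be the ordered eigenvalues of $Q$ and $Q_0$. The function $\psi$ in~\eqref{equ:psi} satisfies $\psi(q_k)-\psi(q_k^0)\le\frac12\log(q_k/q_k^0)$. Therefore
\begin{align*}
\tfrac1d\E\log|\det(I-\lambda G_0X(t))|
&\le\tfrac12\log\det(Q_0^{-1}Q)+o(1)\\
&\le\tfrac12\tr(Q_0^{-1}Q-I)+o(1)
=\frac{\lambda^2P\|\mathsf C\|_F^2}{2nt^2}+o(1).
\end{align*}
By~\eqref{equ:both}, this is at most $0.8n+o(1)$. By Lemma~\ref{lem:detect}, applied conditionally on $\mathbf G$, the left side is at least $\E\ell(\lambda X(t))-n$. This proves~\eqref{equ:X}.

\smallskip\noindent\textit{Step 3: the remainder.}
The inequality $s_{2j-1}(A+A')\le s_j(A)+s_j(A')$ implies $\ell(A+A')\le n\log2+2\ell(A)+2\ell(A')$. Steps 1 and 2 thus give $\E\ell(H(1/2))\le6n+o(1)$.

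By~\eqref{equ:H}, every square submatrix of $t^{-D}H(t)$ has the form $U(I-t\mathbf G)^{-1}V$, with $U,V$ independent of $t$. Its determinant times $\det(I-t\mathbf G)$ equals
\[
\det\begin{pmatrix}I-t\mathbf G&V\\-U&0\end{pmatrix},
\]
which is a polynomial in $t$. Moreover $d\,\ell(A)=\max_{0\le j\le nd}\log\|\wedge^jA\|$, where $\wedge^jA$ is the matrix of $j\times j$ minors. Hence
\[
t\mapsto d\,\ell\big((2t)^{-D}H(t)\big)+\log|\det(I-t\mathbf G)|
\]
is a maximum of logarithms of norms of matrix polynomials, and so extends to a subharmonic function on $\C$. Its mean over $|t|=1/4$ is at most its mean over $|t|=1/2$.

By Jensen's formula, the mean of $\log|\det(I-t\mathbf G)|$ increases by at most $Pd\log2$ between these circles. Also, $H(t)$ is a function of $t\mathbf G$, whose law depends only on $|t|$. Taking expectations gives
\begin{equation}\label{equ:Hsmall}
\E\ell(2^DH(1/4))\le\E\ell(H(1/2))+P\log2\le6n+P\log2+o(1).
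\end{equation}

\smallskip\noindent\textit{Step 4: counting singular values.}
Set $t=1/4$. We have
\begin{equation}\label{equ:count}
n\le\nu(I-T)+\nu(X)+\nu(H).
\end{equation}
Otherwise some unit vector would be mapped by each of the three matrices to a vector of norm below $1/3$, contradicting $I=(I-T)+X-H$.

Now $\nu(A)\le9\|A\|_F^2/d$, and $\nu(A)\le\ell(\mu A)/\log(\mu/3)$ for $\mu>3$. Since $\log(\lambda/3)>8$, the bounds~\eqref{equ:T}, \eqref{equ:X} and~\eqref{equ:Hsmall} show that the right side of~\eqref{equ:count} has expectation at most
\[
\frac n4+\frac n4+\frac{9n+P}{D-2}+o(1).
\]
As $D-2\ge19+2P/n$, this is less than $n$ for large $d$, a contradiction.
\end{proof}

\section{Minimax rates for strongly convex optimization}\label{sec:opt}
\subsection{Attainable rates}
We run gradient descent and spend most of the calls on the last iterations.

\begin{theorem}[Bound from above]\label{thm:upper}
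Let Assumptions~\ref{ass:tube}--\ref{ass:oracle} hold and let $K\ge256\kappa n$. Put
\[
\Delta=L_1(R^2+\kappa^2n\delta^2)\exp\Big(-\tfrac1{12}\sqrt{K/(\kappa n)}\Big).
\]
Then $\mathcal E(K,N)\le C\kappa^4\eta(K)^2/\tau+C\Delta$ and $\mathcal E^{\Im}(K,N)\le C\kappa^4\eta_{\mathsf c}(K)^2/\tau+C\Delta$.
\end{theorem}
\begin{proof}
Let $s=\sqrt{K/(\kappa n)}\ge16$, $J=\lceil\kappa s\rceil$ and $\rho=1-1/(6\kappa)$. Define the budgets
\[
B_j=\frac K{2J}+\frac K{12\kappa}\rho^{J-j},\qquad j=1,\dots,J .
\]
Their sum is at most $K$, and $B_j\ge ns/4\ge4n$. Start at $x_1=0$ and set $x_{j+1}=x_j-g_j/L_1$. Here $g_j$ estimates $\nabla f(x_j)$ with budget $B_j$. We use Lemma~\ref{lem:real} if $\eta_{\mathsf r}(B_j)\le\eta_{\mathsf c}(B_j)$, and Lemma~\ref{lem:contour} otherwise.

An exact gradient step shrinks the distance to $x^\star$ by the factor $1-1/\kappa\le\rho^6$. From~\eqref{equ:eta} we have $\eta(B_j)\le(K/B_j)^{3/2}\eta(K)$. Minkowski's inequality now gives
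\begin{align*}
(\E\|x_{J+1}-x^\star\|^2)^{1/2}
&\le e^{-s}R+\frac C{L_1}\sum_{l\ge0}\rho^{6l}\Big(\kappa^{3/2}\rho^{-3l/2}\eta(K)+\sqrt nL_1\delta e^{-s/24}\Big)\\
&\le e^{-s}R+C\kappa^{3/2}\eta(K)/\tau+C\kappa\sqrt n\,\delta e^{-s/24}.
\end{align*}
The first claim follows from $f(x)-f(x^\star)\le\frac{L_1}2\|x-x^\star\|^2$. For the second, use Lemma~\ref{lem:contour} at every step.
\end{proof}

\subsection{Optimality}
\begin{theorem}[Bound from below]\label{thm:lower}
Let Assumptions~\ref{ass:tube}--\ref{ass:oracle} hold with $L_1\ge2\tau$, and let
\begin{equation}\label{equ:K0}
K\ge\max\Big\{n,\ \frac{n^2\sigma^2L_2^4}{\tau^6},\ \frac{n^2\sigma^2}{L_2^2R^6}\Big\}.
\end{equation}
Then $\mathcal E(K,N)\ge c\,\eta(K)^2/\tau$ for every $N\in[1,\infty]$. The bound already holds for the entire functions in $\mathcal F_N$. If $N\ge26K/n$, it holds for them even when queries are allowed anywhere in $\C^n$.
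\end{theorem}
\begin{proof}
Put $r_0=(n^2\sigma^2/(L_2^2K))^{1/6}$. By~\eqref{equ:K0}, $r_0\le\min\{\tau/L_2,R\}$. Choose a degree $D$ and a scale $r$ as follows:
\[
\begin{array}{llll}
\text{(a)}&\text{if }N\ge26K/n:&D=\lceil21+4K/n\rceil\le26K/n,&r=\max\{r_0,\,26K\delta/(nN)\};\\[2pt]
\text{(b)}&\text{if }N<26K/n:&D=1,&r=\max\{r_0,\,\delta\}.
\end{array}
\]
In both cases $r\ge r_0$ and $D\delta/r\le N$. Moreover $r\le\max\{r_0,27\delta/(1+nN/K)\}$, so
\begin{equation}\label{equ:r}
\frac{n^2\sigma^2}{Kr^2}\ge\frac{\eta(K)^2}{27^2}.
\end{equation}

\smallskip\noindent\textit{Step 1: a random objective.}
For the words with $|\alpha|<D$, draw independent vectors $\theta_\alpha\sim\mathcal N(0,I_n)$, and write $\theta=\theta_\emptyset$. With $\gamma=10^{-10}$ and $\varepsilon=\gamma\sigma\sqrt{n/K}$, define
\[
p(w)=\sum_{|\alpha|<D}2^{-|\alpha|}w^\alpha\,w^{\mathsf T}\theta_\alpha,\qquad h(z)=\varepsilon\,p(F(z/r)),\qquad f(z)=\tfrac{3\tau}4z^{\mathsf T}z+h(z).
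\]
Then $f$ is entire and $\nabla h(0)=\varepsilon\theta/r$. The vector $\theta$ will locate the minimizer, and the other terms are the ripples that hide it.

The part of $p$ of degree $m$ is $p_m(w)=2^{1-m}\langle\Theta_m,w^{\otimes m}\rangle$, for a standard Gaussian tensor $\Theta_m$. The map $w\mapsto w^{\otimes m}$ is $m$-Lipschitz on $\B^n$ and vanishes at zero. The Sudakov--Fernique inequality therefore gives $\E\sup_{\B^n}|p_m|\le2^{2-m}m\sqrt n$. Hence
\[
S=\sum_{m=1}^Dm^3\sup_{\B^n}|p_m|\qquad\text{satisfies}\qquad\E S\le4\sqrt n\sum_{m\ge1}m^42^{-m}=600\sqrt n .
\]
With $A=14400$, the event $\mathcal G=\{S\le A\sqrt n\}$ has probability at least $23/24$.

On $\mathcal G$ we have $\varepsilon S\le\gamma AL_2r_0^3$. Lemma~\ref{lem:F} gives $\|\nabla^jh\|\le\varepsilon S/r^j$ on $\R^n$ for $j=1,2,3$, where
\begin{equation}\label{equ:h}
\varepsilon S/r\le\gamma A\tau R,\qquad \varepsilon S/r^2\le\gamma A\tau,\qquad \varepsilon S/r^3\le\gamma AL_2 .
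\end{equation}
It also gives $\|\nabla^2h\|\le\gamma A\tau e^{D\delta/r}\le\gamma A\tau e^N$ on $\Omega$. The minimizer solves $\frac{3\tau}2x^\star=-\nabla h(x^\star)$, so $\|x^\star\|\le\varepsilon S/(\tau r)\le R$. Since $\gamma A\le1/2$, we conclude that $f\in\mathcal F_N$ on $\mathcal G$.

Put $\theta^\star=-\frac{3\tau r}{2\varepsilon}x^\star=\frac r\varepsilon\nabla h(x^\star)$. On $\mathcal G$, by~\eqref{equ:h},
\begin{equation}\label{equ:theta}
\|\theta^\star-\theta\|\le\frac Sr\|x^\star\|\le\frac{\varepsilon S^2}{\tau r^2}\le\gamma A^2\sqrt n\le\frac{\sqrt n}{18}.
\end{equation}

\smallskip\noindent\textit{Step 2: the posterior variance.}
Run any algorithm on $f$, without conditioning on $\mathcal G$. We claim that the posterior covariance of $\theta$ always has trace at least $n/36$. By Lemma~\ref{lem:post}, it suffices to bound the mean squared error of linear estimators for fixed calls at points $z_1,\dots,z_K$.

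Let $w_k=F(z_k/r)$. After subtracting the known quadratic and dividing by $\varepsilon$, the $k$th answer $Y_k$ is $\Re p(w_k)+\xi_k/\varepsilon$ or $\Im p(w_k)+\xi_k/\varepsilon$. Consider the estimator $\sum_ka_kY_k$, with $a_k\in\R^n$. Put $c_k=a_k/2$ or $c_k=a_k/(2i)$, respectively. Add the nodes $w_{K+k}=\overline{w_k}$ with weights $c_{K+k}=\overline{c_k}$. This is a rule with $P=2K$ nodes, and
\[
\sum_{k=1}^Ka_kY_k=\sum_{|\alpha|<D}2^{-|\alpha|}M_\alpha\theta_\alpha+\frac1\varepsilon\sum_{k=1}^Ka_k\xi_k .
\]
Consequently,
\[
\E\Big\|\sum_{k=1}^Ka_kY_k-\theta\Big\|^2=\mathrm{bias}_D+\frac P{\gamma^2n}\sum_{k=1}^P\|c_k\|^2 .
\]
If this is at most $n/36$, then~\eqref{equ:both} holds. In case (a) this contradicts Proposition~\ref{prop:key}, for arbitrary $z_k\in\C^n$. In case (b), Lemma~\ref{lem:F} gives $\|w_k\|\le e$, since $\|\Im z_k\|\le\delta\le r$. Then
\[
|\tr M_\emptyset|\le e\sqrt P\,\Big(\sum_k\|c_k\|^2\Big)^{1/2}<n/2,
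\]
whereas $\mathrm{bias}_D\le n/36$ forces $|\tr M_\emptyset|\ge5n/6$. The claim follows.

\smallskip\noindent\textit{Step 3: the optimization error.}
Let $\widehat\theta=-\frac{3\tau r}{2\varepsilon}\widehat x$. Given the answers and the algorithm's random seed, $Z=\widehat\theta-\theta$ is Gaussian with $\E\|Z\|^2\ge n/36$. Every Gaussian vector satisfies $\E\|Z\|^4\le3(\E\|Z\|^2)^2$. By the Paley--Zygmund inequality, $\|Z\|^2\ge n/72$ with probability at least $1/12$.

So with probability at least $1/24$, both $\mathcal G$ and $\|Z\|\ge\sqrt n/9$ hold. On this event, \eqref{equ:theta} gives $\|\widehat\theta-\theta^\star\|\ge\sqrt n/18$. By strong convexity, the worst-case error over $\mathcal F_N$ is at least
\[
\E\big[(f(\widehat x)-f(x^\star))\mathbf 1_{\mathcal G}\big]\ge\frac1{24}\cdot\frac\tau2\Big(\frac{2\varepsilon}{3\tau r}\Big)^2\frac n{18^2}=c\,\frac{n^2\sigma^2}{\tau Kr^2}.
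\]
Now apply~\eqref{equ:r}.
\end{proof}

The term $\Delta$ does not depend on $N$ and decays faster than any power of $K$, while $\eta$ is nondecreasing in $N$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give~\eqref{equ:main}. For fixed $\tau,L_1,L_2,R,\sigma,\delta$ and $K\ge n^2$, we have $\sqrt{K/n}\ge K^{1/4}$ and so $\Delta=O(n^2/K)$. Comparing the terms in~\eqref{equ:eta} gives~\eqref{equ:regimes}.

\section{Optimization from imaginary parts alone}\label{sec:im}
In the first regime of~\eqref{equ:regimes}, the optimal algorithm above reads real values. We now show that imaginary parts cannot replace them. The tool is a one-dimensional, logarithmic relative of Proposition~\ref{prop:key}.

\begin{lemma}[Logarithmic moments]\label{lem:log}
Let $w_1,\dots,w_P\in\C\setminus\{0\}$ and $c_1,\dots,c_P\in\R$. Suppose that $\mu_m=\sum_kc_kw_k^m$ satisfies $|\mu_m|\le b$ for $1\le m\le7P$. Then for some $\rho\in[e^{-2},e^{-1}]$,
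\[
\Big|\sum_kc_k\log^+(\rho|w_k|)\Big|\le4be^{-P}.
\]
\end{lemma}
\begin{proof}
Let $D=7P$, and put
\[
T(t)=\sum_{m=1}^D\mu_mt^{m-1},\qquad H(t)=\sum_k\frac{c_kw_k}{1-tw_k}-T(t),\qquad q(t)=\prod_k(1-tw_k).
\]
The polynomial $qH$ vanishes to order $D$ at zero, and $qH+qT$ has degree below $P$. Hence $qH$ consists of the terms of $-qT$ of degree at least $D$. Each of their coefficients has modulus at most $b\prod_k(1+|w_k|)$. For $|t|\le1/e$ it follows that
\begin{equation}\label{equ:pade}
|H(t)|\le2b\,|t|^{D-P}\prod_k\frac{1+|tw_k|}{|1-tw_k|}.
\end{equation}

On the ray $\arg t=\vartheta$, the $k$th factor is at most $1/|\sin((\vartheta+\arg w_k)/2)|$. The logarithm of this bound has mean $\log2$ over $\vartheta$. So the product is at most $2^P$ along some whole ray.

On the circle $|t|=\rho$, the $k$th factor is at most $|\coth(\frac12\log(\rho|w_k|))|$. We have $\int_\R\log|\coth(v/2)|\,\mathrm dv=\pi^2/2<5$. Averaging over $\log\rho\in[-2,-1]$ gives a circle on which the product is at most $e^{5P}$.

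By~\eqref{equ:pade}, $|H|\le2be^{-P}$ on this circle and on the segment of the ray inside it. The function
\[
U(t)=\sum_kc_k\log|1-tw_k|+\Re\sum_{m=1}^D\frac{\mu_mt^m}m
\]
satisfies $U(0)=0$ and $\mathrm dU=-\Re(H\,\mathrm dt)$. Every point of the circle is reached from zero along the ray and the circle by a path of length at most $(1+\pi)/e<2$. Thus $|U|\le4be^{-P}$ on the circle. By Jensen's formula, the mean of $U$ there is $\sum_kc_k\log^+(\rho|w_k|)$.
\end{proof}

\begin{theorem}[Bound from below, imaginary parts only]\label{thm:im}
Let Assumptions~\ref{ass:tube}--\ref{ass:oracle} hold with $L_1\ge2\tau$. There is a $K_1$, depending only on $\tau,L_2,R,\sigma$, such that for all $K\ge K_1$ and $N\in[1,\infty]$,
\[
\mathcal E^{\Im}(K,N)\ge c\,\min\Big\{\tau R^2,\ \frac{\sigma^2N^2}{\tau\delta^2K^3}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $D=14K$, $\beta=32e^{-2K}$, $\varepsilon=\sigma/(4\sqrt K)$ and $r=\max\{D\delta/N,\ \sigma/(\tau R\sqrt K)\}$. With independent standard Gaussian numbers $\theta,\theta_m',\theta_m''$, put
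\[
h(\zeta)=\theta\zeta+\beta\sum_{m=1}^D(\theta_m'\cos m\zeta+\theta_m''\sin m\zeta),\qquad f(z)=\tfrac{3\tau}4z^{\mathsf T}z+\varepsilon h(z^{(1)}/r),
\]
where $z^{(1)}$ is the first coordinate of $z$.

We first show that the posterior variance of $\theta$ is at least $1/4$. By Lemma~\ref{lem:post} we may fix the calls. They are equivalent to observations $Y_k=\Im h(x_k+iy_k)+\xi_k/\varepsilon$, and by conjugation we may take $y_k\ge0$. The estimator $\sum_ka_kY_k$ has mean squared error
\[
\Big(\sum_ka_ky_k-1\Big)^2+\beta^2\sum_{m=1}^D\Big|\sum_ka_ke^{imx_k}\sinh(my_k)\Big|^2+16K\sum_ka_k^2 .
\]
Suppose that this is at most $1/4$. Then $\sum_ka_ky_k\ge1/2$ and $\sum_k|a_k|\le1/8$. Apply Lemma~\ref{lem:log} to the $2K$ nodes $e^{ix_k\pm y_k}$, with weights $\pm a_k/2$ and $b=1/(2\beta)$. It gives
\[
\Big|\sum_ka_k\max\{y_k+\log\rho,0\}\Big|\le8be^{-2K}=\frac18 .
\]
Each maximum differs from $y_k$ by at most $2$. Hence $\sum_ka_ky_k\le3/8$, a contradiction.

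Next, let $S=\sum_mm^3(|\theta_m'|+|\theta_m''|)$, so that $\E S\le2D^4$. The event $\mathcal G=\{|\theta|\le3,\ S\le100D^4\}$ has probability at least $0.97$. The quantity $\beta D^4$ decays exponentially in $K$, and $r\ge\sigma/(\tau R\sqrt K)$. We can therefore choose $K_1$ as stated so that, on $\mathcal G$,
\[
\beta S\le\min\{1/8,\ \tau r^2/(2\varepsilon),\ L_2r^3/\varepsilon\}.
\]
Together with $D\delta/r\le N$, this gives the derivative bounds of Assumption~\ref{ass:f}. Let $\theta^\star$ and $\widehat\theta$ be the first coordinates of $-\frac{3\tau r}{2\varepsilon}x^\star$ and $-\frac{3\tau r}{2\varepsilon}\widehat x$. The optimality condition gives $|\theta^\star-\theta|\le\beta S\le1/8$. Thus $\|x^\star\|\le8\varepsilon/(3\tau r)\le R$, and $f\in\mathcal F_N$ on $\mathcal G$.

Finally, the posterior variance bound gives $|\widehat\theta-\theta|\ge1/4$ with probability at least $0.6$. So with probability at least $1/2$, both $\mathcal G$ and $|\widehat\theta-\theta^\star|\ge1/8$ hold. By strong convexity, the worst-case error is at least $c\varepsilon^2/(\tau r^2)$, as claimed.
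\end{proof}

Now fix $n$ and all parameters other than $K$ and $N$. Theorems~\ref{thm:lower} and~\ref{thm:im} give the lower bound in~\eqref{equ:im}. Theorem~\ref{thm:upper} and the trivial output $\widehat x=0$ give the upper bound.

\section{Discussion}\label{sec:disc}
\subsection{On the necessity of a growth bound}
For $N=\infty$, Theorem~\ref{thm:im} says that the worst-case error of any method that reads only imaginary parts stays above $c\tau R^2$. This covers~\cite[Algorithm~1]{Jon21} with any stepsizes and smoothing parameters. It does not contradict the guarantees in~\cite{Jon21}, whose constants depend on $f$. It shows that those constants cannot be bounded in terms of $\tau,L_1,L_2,R,\sigma,\delta$ and $n$. All minimizers in our constructions lie in $R\B^n$, so both lower bounds also apply to constrained problems whose feasible set contains this ball.

\subsection{On the value of leaving the real numbers}
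Suppose that all queries are real. Case (b) in the proof of Theorem~\ref{thm:lower} then works with $r=\max\{r_0,\delta/N\}$, because $\|w_k\|\le1$. Under~\eqref{equ:K0}, real queries therefore incur an error of at least
\[
\frac c\tau\min\Big\{\eta_{\mathsf r}(K)^2,\ \frac{n^2\sigma^2N^2}{\delta^2K}\Big\}.
\]
By~\eqref{equ:main}, complex queries replace the factor $N^2$ by $(1+nN/K)^2$, and no algorithm reduces it further in order.

\subsection{Future work}
The two sides of~\eqref{equ:main} differ by a factor of order $\kappa^4$, and we have not optimized the absolute constants. The algorithm of Theorem~\ref{thm:upper} needs to know $N$, and we leave adaptation to an unknown $N$ open. The rate~\eqref{equ:im} is proved for fixed $n$ only.

\subsection{Conclusion}
The rate $K^{-2/3}$ is the best uniform guarantee under the hypotheses of~\cite{Jon21}. A faster one needs quantitative information about $f$ off the real axis. When that information is a growth exponent, the number of nodes per dimension limits the useful contour radius to the order $\delta/(1+nN/K)$, and no placement of the queries in $\C^n$ overcomes this limit within the tube.

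\appendix
\section{Auxiliary results}
The first lemma is standard.

\begin{lemma}[Adaptive Gaussian designs]\label{lem:post}
Let $\Theta$ be a standard Gaussian vector and let $\theta$ be a subvector. Let $Y_k=\langle\phi_k,\Theta\rangle+\xi_k$ for $k\le K$, with independent $\xi_k\sim\mathcal N(0,v)$. Suppose that $\phi_k$ is a function of $Y_1,\dots,Y_{k-1}$ and an independent seed. Given the seed and the observations, $\theta$ is Gaussian. The trace of its covariance equals the least mean squared error of an estimator $\sum_ka_kY_k$ of $\theta$ in the model where the $\phi_k$ are frozen at their realized values.
\end{lemma}
\begin{proof}
The likelihood is proportional to $\exp(-\sum_k(Y_k-\langle\phi_k,\Theta\rangle)^2/(2v))$ in both models. So both posteriors are Gaussian with covariance $(I+\sum_k\phi_k\phi_k^{\mathsf T}/v)^{-1}$. In the frozen model, the posterior mean is linear in the observations and minimizes the mean squared error.
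\end{proof}

\section{Determinants of Ginibre pencils}
We use two known limits as $d\to\infty$. First, independent Ginibre matrices converge in $*$-moments to free circular variables~\cite{Voi91}. In particular, for words $\alpha$ and $\alpha'$,
\begin{equation}\label{equ:words}
\tfrac1d\E\tr(G_{\alpha'}^*G_\alpha)\to\mathbf 1_{\alpha=\alpha'} .
\end{equation}
Second, the mean eigenvalue distribution of a Ginibre matrix $G$ converges weakly to the uniform law on the unit disc~\cite{Gin65}. Define
\begin{equation}\label{equ:psi}
\psi(q)=\frac12\int_0^1\log^+(qv)\,\mathrm dv=
\begin{cases}0&\text{if }q\le1,\\ \frac12(\log q-1+1/q)&\text{if }q\ge1.\end{cases}
\end{equation}
By rotation invariance and Jensen's formula, $\E\log|\det(I-\sqrt qG)|=\E\sum_j\log^+|\sqrt q\lambda_j(G)|$, where the $\lambda_j(G)$ are the eigenvalues. Since $\log^+$ is continuous and nonnegative,
\begin{equation}\label{equ:circ}
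\liminf_{d\to\infty}\tfrac1d\E\log|\det(I-\sqrt qG)|\ge\psi(q).
\end{equation}

\begin{lemma}[Detecting singular values]\label{lem:detect}
For $A\in\C^{m\times m}$ and an $m\times m$ Ginibre matrix $G$,
\[
\E\log|\det(I-GA)|\ge\sum_j\log^+s_j(A)-m .
\]
\end{lemma}
\begin{proof}
By unitary invariance we may take $A=\diag(s_1,\dots,s_m)$. Let $l$ be the number of $s_j>1$. For $|\zeta|=|\zeta'|=1$, the modulus of
\[
\det\big(\diag(\zeta I_l,I_{m-l})-G\diag(I_l,\zeta'I_{m-l})A\big)
\]
has the same law as $|\det(I-GA)|$. Average its logarithm over $\zeta$ and $\zeta'$. By subharmonicity, the result is at least the value at $\zeta=\zeta'=0$. That value is $\log|\det G_{11}|+\sum_{j\le l}\log s_j$, where $G_{11}$ is the leading $l\times l$ block.

By Gram--Schmidt orthogonalization, $|\det G_{11}|^2$ has the law of $\prod_{j\le l}(\chi_j/m)$, where $\chi_j$ is a sum of $j$ independent standard exponentials. Concavity of the logarithm gives $\E\log\chi_j\ge\log j+\E\log\chi_1\ge\log j-1$. Hence $2\E\log|\det G_{11}|\ge\log(m!/m^m)-m\ge-2m$.
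\end{proof}

The last lemma is exact in the limit for diagonal coefficients. This exactness is what cancels the contribution of the $P$ individual nodes in~\eqref{equ:ratio}. A related formula for pencils without a constant term is due to Mai and Speicher~\cite{MS24}. Our proof follows a regularized log-determinant along a heat flow, as in~\cite{DHK22}, and chooses the path adaptively, as in~\cite{BM19}.

\begin{lemma}[Log-determinant bound]\label{lem:logdet}
Let $A_1,\dots,A_J\in\C^{P\times P}$, and suppose that $Q=\sum_jA_jA_j^*$ has eigenvalues $q_1,\dots,q_P>0$. For independent $d\times d$ Ginibre matrices $G_j$,
\[
\limsup_{d\to\infty}\frac1d\E\log\Big|\det\Big(I-\sum_jA_j\otimes G_j\Big)\Big|\le\sum_{k=1}^P\psi(q_k).
\]
\end{lemma}
\begin{proof}
Put $B_j=Q^{-1/2}A_j$, so that $\sum_jB_jB_j^*=I$. Let $Z=\sum_jB_j\otimes G_j$ and $Z_t=Q^{-1/2}\otimes I-\sqrt t\,Z$ for $t\in[0,1]$. For a $Pd\times Pd$ matrix $Y$, let $\langle Y\rangle$ be the $P\times P$ matrix of the traces of its $d\times d$ blocks, divided by $d$. For a $P\times P$ matrix $\Lambda\succ0$, define
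\[
\Gamma=(Z_t^*Z_t+\Lambda\otimes I)^{-1},\qquad\Pi=I-Z_t\Gamma Z_t^*,\qquad\Xi=\sum_jB_j^*\langle\Pi\rangle B_j,
\]
and $\phi(t,\Lambda)=-\frac1d\E\log\det\Gamma$. Then $0\preceq\Pi\preceq I$ and $\Xi\succeq0$. Cyclicity of the trace gives
\begin{equation}\label{equ:trace}
\tr\Xi=\tr\langle\Pi\rangle=\tr(\Lambda\langle\Gamma\rangle)\le P .
\end{equation}

We have $\nabla_\Lambda\phi=\E\langle\Gamma\rangle$. To compute $\partial_t\phi$, let $Z'$ be an independent copy of $Z$. Direct differentiation gives
\[
\partial_\zeta\partial_{\bar\zeta}\log\det\big((Z_t+\zeta Z')^*(Z_t+\zeta Z')+\Lambda\otimes I\big)\Big|_{\zeta=0}=\tr(\Gamma Z'^*\Pi Z').
\]
Averaging $Z'^*\Pi Z'$ over $Z'$ yields $\Xi\otimes I$. Gaussian integration by parts therefore gives $\partial_t\phi=\E\tr(\langle\Gamma\rangle\Xi)$.

Fix $\gamma>0$ and let $u_t=1+\gamma-t$. Solve, backwards from $t=1$, the deterministic equation
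\[
\dot V_t=-u_t^{-1}\,\E\,\Xi(t,u_tV_t),\qquad V_1=\gamma I .
\]
The right side is continuous, bounded, negative semidefinite and locally Lipschitz in $V_t\succ0$. So the solution exists on $[0,1]$ and satisfies $V_t\succeq\gamma I$. Let $\Lambda_t=u_tV_t\succeq\gamma^2I$. Then $\dot\Lambda_t=-V_t-\E\Xi$, and~\eqref{equ:trace} gives $\tr\dot V_t=-\tr(V_t\E\langle\Gamma\rangle)$. Hence
\begin{equation}\label{equ:flow}
\frac{\mathrm d}{\mathrm dt}\big(\phi(t,\Lambda_t)-\tr V_t\big)=\E\tr\big((\langle\Gamma\rangle-\E\langle\Gamma\rangle)\,\Xi\big).
\end{equation}

Since $\|\Gamma\|\le\gamma^{-2}$ and $\|Z_t\Gamma\|\le\gamma^{-1}$, the map $Z_t\mapsto\Gamma$ is $2\gamma^{-3}$-Lipschitz in operator norm. Each entry of $\langle\Gamma\rangle$ is thus a Lipschitz function of the entries of the $G_j$, with a constant independent of $d$ and $t$. Those entries have variance $1/d$. By the Gaussian Poincar\'e inequality and~\eqref{equ:trace}, the right side of~\eqref{equ:flow} is $O(d^{-1/2})$, uniformly in $t$. Integration yields
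\begin{align*}
\tfrac2d\E\log|\det Z_1|\le\phi(1,\Lambda_1)
&=\log\det\big(Q^{-1}+(1+\gamma)V_0\big)-\tr V_0+\gamma P+o(1)\\
&\le\log\det(Q^{-1}+V_0)-\tr V_0+2\gamma P+o(1).
\end{align*}

Let $Y$ have the eigenvectors of $Q$ and the eigenvalues $y_k=\min\{q_k,1\}$. Concavity of $\log\det$ gives
\[
\log\det(Q^{-1}+V_0)\le\tr\big(Y(Q^{-1}+V_0)\big)-P-\log\det Y,
\]
and $\tr(YV_0)\le\tr V_0$. Since $I-\sum_jA_j\otimes G_j=(Q^{1/2}\otimes I)Z_1$, twice the upper limit in the statement is at most
\[
\sum_k\Big(\log\frac{q_k}{y_k}+\frac{y_k}{q_k}-1\Big)+2\gamma P=2\sum_k\psi(q_k)+2\gamma P .
\]
Let $\gamma\downarrow0$.
\end{proof}

\end{document}
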